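# Attaining the Local Minimax Rate of Stochastic Convex Optimization in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Chatterjee, Duchi and Lafferty showed that the difficulty of minimizing an individual convex function from noisy subgradients is governed by a modulus of continuity. They gave an algorithm that attains this benchmark without knowing the function, but only in one dimension and only up to logarithmic factors. We remove both restrictions. First, we give a backtracking search that attains the benchmark for every convex function in every dimension, in point error and in function error. It loses a factor $\sqrt{\log T}$ in the argument of the modulus, and we prove that this loss is unavoidable in general. Next, we show that the logarithm disappears when the minimizer is unique and the modulus grows polynomially. The main step is a line search that finds the correct length scale using coarse, inexpensive estimates. In particular, one algorithm minimizes all uniformly convex functions at the minimax rate, without knowing the convexity parameters and with no logarithmic or dimension-dependent factor.

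## 1 Introduction

Minimax rates describe the hardest function in a class, which may say little about the function at hand. Building on ideas from nonparametric estimation [DL91, CL15], Zhu et al. [ZCDL16] proposed to measure the difficulty of a single convex function by the risk of optimizing either it or its hardest alternative. They characterized this risk by a modulus of continuity. Since the benchmark allows a different algorithm for each pair of functions, it is not clear that one algorithm can meet it for all functions. They showed that a binary search on gradient signs does so on the real line, up to logarithmic factors.

This leaves two questions. Can the benchmark be attained in more than one dimension? And is the logarithm a necessary price for adaptation?

Later instance-dependent theory in higher dimensions has concentrated on smooth problems [DR21, JP26]. Without smoothness, adaptive guarantees are known under growth conditions such as $f(x)-f^*\ge\mu\|x-x^*\|^k$. Restarting in balls of halving radius adapts to unknown $\mu$ and $k$ at a logarithmic cost, both in optimization [JN14] and in active threshold learning [RS13b]. Related restart schemes apply under local error bounds [XLY17, YL18]. For unknown strong convexity, [CH22] reduce the cost to a doubly logarithmic factor. Some costs of this kind are necessary, as [CH24] prove for an unknown distance to the optimum.

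We answer the first question positively for all convex functions. For the second, we show that the logarithm is necessary in general. For unique minimizers, it can be removed under the regularity condition that [ZCDL16] already assume. The first two sections give the setup and some elementary facts, and Sections 3 and 4 give the algorithms.

### 1.1 Setup of Stochastic Convex Optimization

Let $X\subset\mathbb R^d$ be a known compact convex set of Euclidean diameter $R>0$. Let $f:X\to\mathbb R$ be convex, with minimum $f^*$ and set of minimizers $X_f^*$. A subgradient at $x\in X$ is a vector $s$ such that $f(y)\ge f(x)+\langle s,y-x\rangle$ for all $y\in X$.

A query at $x\in X$ returns a random vector $\hat g$ such that, conditionally on the past,
$$\mathbb E\,\hat g\ \text{ is a subgradient at }x,\qquad \mathbb E\|\hat g\|^2\le G^2. \tag{1}$$
The bound $G$ is known, and (1) implies that $f$ is $G$-Lipschitz. After at most $T\ge2$ queries, an algorithm returns $\hat x\in X$. Its *point error* is $\operatorname{dist}(\hat x,X_f^*)$ and its *function error* is $f(\hat x)-f^*$.

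The *Gaussian oracle* of [ZCDL16] adds $N(0,\sigma^2I_d)$ noise to a subgradient. If these subgradients have norm at most $L$, then (1) holds with $G^2=L^2+d\sigma^2$.

Throughout, $C$ is an absolute constant and $C_\alpha$ is a constant depending only on $\alpha$. Both may change from line to line.

### 1.2 Setup of Local Minimax Complexity

Call $g$ an *$\epsilon$-perturbation* of $f$ if $g$ is convex and $g-f$ is $\epsilon$-Lipschitz on $X$. The moduli of continuity for the two errors are
$$\omega_f(\epsilon)=\sup_g\ \operatorname{dist}(X_f^*,X_g^*),\qquad \omega_f^{\rm val}(\epsilon)=\sup_g\ \min_{x\in X}\big[f(x)-f^*+g(x)-g^*\big],$$
where the suprema are over $\epsilon$-perturbations.

[ZCDL16] instead require the subgradients of $f$ and $g$ to differ by at most $\epsilon$ everywhere. Our results hold under either convention. Their condition implies ours, and our upper bounds use only perturbations $f+\epsilon\|\cdot-z\|$, which satisfy both.

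The modulus has *polynomial growth* with parameters $\alpha,\epsilon_0>0$ if
$$\omega_f(t\epsilon)\le t^\alpha\,\omega_f(\epsilon)\qquad\text{whenever }t\ge1\text{ and }t\epsilon\le\epsilon_0. \tag{2}$$
For the Gaussian oracle, under (2) and for large $T$, [ZCDL16] show that the local minimax risk
$$\sup_g\ \inf_{\text{algorithms}}\ \max_{h\in\{f,g\}}\ \mathbb E_h\operatorname{dist}(\hat x,X_h^*)$$
is within constant factors of $\omega_f(\sigma/\sqrt T)$. This is our target, although our proofs do not use their theorem.

### 1.3 Summary of Contributions

- For every convex $f$ and every $1\le K<T$, Algorithm 1 has expected point error at most $C\omega_f(CG\sqrt{K/T})+CRe^{-K/7}$. It satisfies the corresponding bound for function error (Theorem 1). This trade-off in $K$ is optimal in every dimension (Theorem 2).

- For every convex $f$ with a unique minimizer, and simultaneously for all $\alpha>0$, Algorithm 2 has expected point error at most $C_\alpha\sup_{t\ge1}t^{-\alpha}\omega_f(tG/\sqrt T)$ (Theorem 3). Under (2), it attains the local minimax rate with no logarithm (Corollary 1). To our knowledge, this is new even for $d=1$.

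- Under $f(x)-f^*\ge\mu\|x-x^*\|^k$ with unknown $\mu$ and $k$, Algorithm 2 has function error $O(T^{-k/(2k-2)})$ (Corollary 2). For the expected error with known $G$, this removes the adaptation factors of [JN14] and [CH22].

## 2 Preliminary Insights

### 2.1 Moduli and Flat Points

Define the set of *$\epsilon$-flat points* by
$$Z(\epsilon)=\{z\in X:\ f(y)\ge f(z)-\epsilon\|y-z\|\ \text{ for all }y\in X\}.$$
These sets are compact and increase with $\epsilon$, from $Z(0)=X_f^*$ to $Z(G)=X$. Write
$$\delta(\epsilon)=\max_{z\in Z(\epsilon)}\operatorname{dist}(z,X_f^*),\qquad \Phi(\epsilon)=\max_{z\in Z(\epsilon)}f(z)-f^*.$$
The following lemma extends the one-dimensional description of the modulus in [ZCDL16].

**Lemma 1.** *For all $\epsilon>0$,*
$$\omega_f(\epsilon)\le\delta(\epsilon)\le\omega_f(2\epsilon),\qquad \omega_f^{\rm val}(\epsilon)\le\Phi(\epsilon)\le\omega_f^{\rm val}(2\epsilon).$$

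*Proof.* Any minimizer of an $\epsilon$-perturbation lies in $Z(\epsilon)$. This gives both left inequalities.

For the right ones, take $z\in Z(\epsilon)$ and $g=f+2\epsilon\|\cdot-z\|$. Then $z$ is the only minimizer of $g$. Moreover, for every $x\in X$,
$$f(x)-f^*+g(x)-g^*=2\big[f(x)-f(z)+\epsilon\|x-z\|\big]+f(z)-f^*\ \ge\ f(z)-f^*.\qquad\square$$

It therefore suffices to get close to a point that is roughly $G/\sqrt T$-flat.

### 2.2 Proximal Points

For $u\in\mathbb R^d$ and $\lambda>0$, let $P_\lambda(u)$ minimize $F(y)=f(y)+\frac\lambda2\|y-u\|^2$ over $X$. The center $u$ need not lie in $X$. We use the standard fact that $P_\lambda$ and $I-P_\lambda$ are both nonexpansive [R76].

**Lemma 2.** *Let $p=P_\lambda(u)$.*

*(a) The vector $\lambda(u-p)$ is a subgradient at $p$. In particular, $p\in Z(\lambda\|u-p\|)$.*

*(b) For every $\epsilon\ge0$, we have $\lambda\|u-p\|\le\epsilon+\lambda\operatorname{dist}(u,Z(\epsilon))$.*

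*(c) We have $\operatorname{dist}(p,X_f^*)\le\operatorname{dist}(u,X_f^*)$.*

*Proof.* Part (a) is the optimality condition for $p$. It implies that, for $z\in X$,
$$\lambda\|z-P_\lambda(z)\|^2\le f(z)-f(P_\lambda(z)). \tag{3}$$
If $z\in Z(\epsilon)$, the right side is at most $\epsilon\|z-P_\lambda(z)\|$, so $\lambda\|z-P_\lambda(z)\|\le\epsilon$. Nonexpansiveness of $I-P_\lambda$ now gives (b). Part (c) holds because $P_\lambda$ is nonexpansive and fixes every minimizer. $\square$

### 2.3 A Non-adaptive Subroutine

Both algorithms use the oracle only to estimate proximal points, by a weighted form of regularized dual averaging [X10]. Let $A_t=t(t+1)/2$, and let $\Pi_X$ be the projection onto $X$. For $t=1,\dots,n$, the procedure $\mathrm{Prox}(u,\lambda,n)$ queries
$$y_t=\Pi_X\Big(u-\frac1{\lambda A_t}\sum_{s<t}s\,\hat g_s\Big)$$
and receives $\hat g_t$. It returns $\bar y=A_n^{-1}\sum_{t\le n}t\,y_t\in X$. We include the standard analysis for completeness.

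**Lemma 3.** *With $p=P_\lambda(u)$,*
$$\mathbb E\,F(\bar y)-F(p)\le\frac{2G^2}{\lambda n},\qquad \mathbb E\|\bar y-p\|^2\le\frac{4G^2}{\lambda^2n}.$$

*Proof.* Let $\psi(y)=\frac\lambda2\|y-u\|^2$ and $H_t(y)=\sum_{s<t}s\langle\hat g_s,y\rangle+A_t\psi(y)$. The function $H_t$ is $\lambda A_t$-strongly convex, and $y_t$ minimizes it over $X$. Since $t^2\le2A_t$, every $y\in X$ satisfies
$$H_{t+1}(y)-(t+1)\psi(y)=H_t(y)+t\langle\hat g_t,y\rangle\ \ge\ H_t(y_t)+t\langle\hat g_t,y_t\rangle-\|\hat g_t\|^2/\lambda.$$
Take $y=y_{t+1}$ for $t<n$ and $y=p$ for $t=n$. Summing gives
$$\sum_{t\le n}t\big[\langle\hat g_t,y_t-p\rangle+\psi(y_t)-\psi(p)\big]\le\frac1\lambda\sum_{t\le n}\|\hat g_t\|^2.$$
Taking expectations and using convexity proves the first claim. The second follows from $F(\bar y)-F(p)\ge\frac\lambda2\|\bar y-p\|^2$. $\square$

Together with Lemma 2(c), this gives, for every $z\in X$,
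$$\mathbb E\operatorname{dist}(\bar y,X_f^*)\le\operatorname{dist}(u,X_f^*)+\frac{2G}{\lambda\sqrt n},\qquad \mathbb Ef(\bar y)\le f(z)+\frac\lambda2\|z-u\|^2+\frac{2G^2}{\lambda n}. \tag{4}$$

## 3 A Backtracking Search for Arbitrary Convex Functions

As in [JN14, RS13b], we divide the budget into equal epochs and run a non-adaptive subroutine at a radius that halves. If the radius could only shrink, every epoch would have to succeed, and a union bound would cost an extra factor. We therefore allow it to grow again, as in noisy binary search [FRPU94, KK07] and stochastic trust-region methods [BCMS19]. The length of the proximal step decides which way the radius moves.

### 3.1 The Algorithm and Its Guarantee

> **Algorithm 1: Backtracking Proximal Search**
>
> **Input:** $X$, $G$, budget $T$, and a number of epochs $1\le K<T$.
>
> Set $n=\lfloor T/(K+1)\rfloor$, $\epsilon=2048\,G/\sqrt n$ and $r=R$. Choose any $x\in X$. Repeat $K$ times:
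>
> 1. Set $y\leftarrow\mathrm{Prox}(x,\epsilon/r,n)$.
> 2. If $\|y-x\|\le r/2$, set $x\leftarrow y$ and $r\leftarrow r/2$. Otherwise keep $x$ and set $r\leftarrow2r$.
>
> **Output:** $\hat x=\mathrm{Prox}(x,\epsilon/r,n)$.

**Theorem 1.** *For every convex $f$ and every oracle satisfying (1), Algorithm 1 achieves*
$$\mathbb E\operatorname{dist}(\hat x,X_f^*)\le C\,\omega_f\big(CG\sqrt{K/T}\big)+CR\,e^{-K/7},$$
$$\mathbb Ef(\hat x)-f^*\le C\,\omega_f^{\rm val}\big(CG\sqrt{K/T}\big)+CGR\,e^{-K/7}.$$

*Proof.* We treat both errors together, using a target set $S$ and a length $b$.

- For point error, let $b=\delta(\epsilon)$ and $S=\{z\in X:\operatorname{dist}(z,X_f^*)\le b\}$.
- For function error, let $b=\Phi(\epsilon)/\epsilon$ and $S=\{z\in X:f(z)-f^*\le\epsilon b\}$.

In both cases $Z(\epsilon)\subseteq S$. For $z\in S$, the length $\|z-P_{\epsilon/r}(z)\|$ is at most $b$ in the first case, by Lemma 2(b) applied to $Z(0)$. It is at most $\sqrt{rb}$ in the second case, by (3). Write $D=\operatorname{dist}(x,S)$ and $p=P_{\epsilon/r}(x)$. Nonexpansiveness of $I-P_{\epsilon/r}$ gives
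$$\|x-p\|\le D+r/8\qquad\text{whenever }r\ge64b. \tag{5}$$

We track the potential $V=r+100D^2/r$, and write $V'$ for its value after an epoch. Call the epoch *accurate* if $\|y-p\|\le r/32$. By Lemma 3 and Markov's inequality, it is inaccurate with conditional probability at most $1/1024$. There are four cases.

1. *The epoch is accurate and the radius halves.* Then $\|x-p\|\le r$, so $p\in Z(\epsilon)\subseteq S$. Hence $V'\le r/2+200r/1024\le\frac34V$.

2. *The epoch is accurate, the radius doubles, and $r\ge64b$.* By (5), $r/2<D+r/8+r/32$, so $D>r/3$. Hence $V'=2r+50D^2/r\le\frac34V$.

3. *The epoch is accurate, the radius doubles, and $r<64b$.* Then $V'=V/2+3r/2\le V/2+96b$.

4. *The epoch is inaccurate.* Doubling gives $V'\le2V$. Halving gives $V'\le r/2+200(D+r/2)^2/r\le101V$.

Thus $\mathbb E[V'\mid\text{past}]\le0.85\,V+96b$. Initially $V\le101R$, so after $K$ epochs
$$\mathbb EV\le101R\,e^{-K/7}+640b.$$

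Apply (4) to the final call, with $z$ a point of $S$ nearest to $x$. Since $D\le V/20$, the conditional expected point error in the first case is at most $b+D+r/1024\le b+V$. The conditional expected function error in the second case is at most $\epsilon(b+D^2/(2r)+r)\le\epsilon(b+V)$. Both claims now follow from Lemma 1 and $n\ge T/(4K)$. $\square$

Taking $K$ proportional to $\log T$ makes the additive term any desired negative power of $T$.

### 3.2 The Logarithm Is Necessary in General

**Theorem 2.** *Let $X$ be the unit ball in $\mathbb R^d$, let $4\le K\le T$, and put $a=\frac\sigma2\sqrt{dK/T}$. For every algorithm using $T$ calls to the Gaussian oracle, there is an $a$-Lipschitz convex $f$ such that $\omega_f(\epsilon)=\omega_f^{\rm val}(\epsilon)=0$ for all $\epsilon<a$, while*
$$\mathbb E\operatorname{dist}(\hat x,X_f^*)\ge2^{-K-2},\qquad \mathbb Ef(\hat x)-f^*\ge a\,2^{-K-2}.$$

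*Proof.* By a volume argument, $X$ contains a $2^{-K}$-separated set of at least $2^{dK}$ points. For $z$ in this set, let $f_z(x)=a\|x-z\|$. Its flat set is $\{z\}$ for every $\epsilon<a$, so both moduli vanish there by Lemma 1.

By the chain rule, the transcript under $f_z$ has Kullback–Leibler divergence at most $Ta^2/(2\sigma^2)=dK/8$ from the transcript under pure noise. For uniformly random $z$, Fano's inequality shows that any guess of $z$ is wrong with probability at least
$$1-\frac{dK/8+\ln2}{dK\ln2}\ge\frac12.$$
Hence, for some $z$, we have $\|\hat x-z\|\ge2^{-K-1}$ with probability at least $1/2$. $\square$

Here (1) holds with $G^2=2d\sigma^2$, so $a\ge\frac13G\sqrt{K/T}$. An additive term $e^{-\Theta(K)}$ therefore forces an argument of order $G\sqrt{K/T}$ in the modulus, as in Theorem 1.

## 4 Removing the Logarithm by Line Search

The functions in Theorem 2 have the same small slope at every length scale. Under polynomial growth, the slope increases geometrically as we move away from the minimizer, so coarse scales should be cheap. The difficulty is that we do not know which scale deserves most of the budget. Near a fairly flat point, a cheap proximal step is short at every radius, and so it does not tell us when to stop halving.

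We get around this by moving the center of the proximal step. One accurate step, even at a very small radius, gives a direction $v$ that is correlated with the direction to a flatter point. We then move a distance $r$ along $v$ and ask whether a proximal step brings us back. It must do so if $r$ is much larger than the flat set. It cannot do so if $r$ is much smaller than the distance to the flatter point. The second statement holds for cheap and expensive tests alike, so cheap tests can safely do most of the search.

Throughout this section, $f$ has a unique minimizer $x^*$.

### 4.1 Proximal Estimates at Several Accuracies

Put $\gamma=G/\sqrt T$ and $J=\max\{0,\lfloor\log_4(T/100)\rfloor\}$. For each *level* $\ell\ge1$, define
$$\epsilon_\ell=24000\cdot4^\ell\gamma,\qquad \theta_\ell=\frac{2^{-\ell}}{100},\qquad n_\ell=\Big\lceil\frac T{100\cdot4^\ell}\Big\rceil.$$
Note that $\theta_\ell\le1/200$ and $\epsilon_{J+1}\ge G$.

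The procedure $\mathrm{Est}_\ell(u,r)$ runs $\mathrm{Prox}(u,\epsilon_\ell/r,n_\ell)$ a total of $\ell^3$ times and applies the majority rule of [NY83]. That is, around each output it finds the smallest closed ball containing more than half of the outputs, and it returns the output whose ball is smallest. We call it *accurate* if the result lies within $\theta_\ell r$ of $P_{\epsilon_\ell/r}(u)$.

By Lemma 3, each run misses the proximal point by more than $\theta_\ell r/3$ with conditional probability at most $36G^2/(\epsilon_\ell^2\theta_\ell^2n_\ell)\le1/16$. Suppose fewer than half of the runs miss. Then the selected ball has radius at most $2\theta_\ell r/3$ and contains a run that does not miss, so the call is accurate. Therefore
$$\Pr(\text{a given call to }\mathrm{Est}_\ell\text{ is inaccurate})\le2^{\ell^3}16^{-\ell^3/2}=2^{-\ell^3}. \tag{6}$$

### 4.2 Analysis of Algorithm 2

> **Algorithm 2: Proximal Descent with a Search for the Scale**
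>
> **Input:** $X$, $G$, and budget $T$.
>
> Choose any $x_{J+1}\in X$ and set $\rho_{J+1}=R$. For rounds $j=J,\dots,1$, with $(x,\rho)=(x_{j+1},\rho_{j+1})$:
>
> 1. *Direction.* Set $y\leftarrow\mathrm{Est}_j(x,\rho)$. If $\|y-x\|>6\rho$, reset $y\leftarrow x$. Let $v=(y-x)/\|y-x\|$, or any unit vector if $y=x$.
> 2. *Line search.* Set $r\leftarrow R$. For $\ell=J,\dots,j$, repeat the following test $\ell$ times: compute $q\leftarrow\mathrm{Est}_\ell(y+rv,r)$, and halve $r$ if $\|q-y\|\le r/100$.
> 3. *Step.* Set $h\leftarrow2(r+\rho)$ and $x_j\leftarrow\mathrm{Est}_j(y,h)$. If $\|x_j-y\|>2h$, reset $x_j\leftarrow y$. Set $\rho_j\leftarrow\theta_jh$.
>
> **Output:** $\hat x=\mathrm{Prox}(x_1,\gamma/\bar r,\lfloor T/2\rfloor)$, where $\bar r=\sum_{j=1}^{J+1}2^{-j^2}\big(\|x_j-x_1\|+\rho_j\big)$.

There are $\ell^2+2$ calls at each level $\ell\le J$, and $n_\ell\le T/(50\cdot4^\ell)$ at these levels. Since $\sum_{\ell\ge1}(\ell^2+2)\ell^34^{-\ell}<25$, the rounds use at most $T/2$ queries. The algorithm therefore stays within its budget.

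Let $\Lambda$ be the largest level at which any call to $\mathrm{Est}$ is inaccurate, with $\Lambda=0$ if there is none. By (6),
$$\Pr(\Lambda=\ell)\le(\ell^2+2)\,2^{-\ell^3}. \tag{7}$$
Until the final call, our arguments are deterministic given the run. We first show that the line search does not shrink the radius too far, so that each round reaches a flatter point.

**Lemma 4.** *For all $\Lambda<j\le J+1$, we have $\operatorname{dist}(x_j,Z(\epsilon_j))\le\rho_j$.*

*Proof.* The claim is trivial for $j=J+1$. Assume it for $j+1$ and consider round $j>\Lambda$, in which every call is accurate. Write $\epsilon=\epsilon_j$ and $p=P_{\epsilon/\rho}(x)$. Since $\epsilon_{j+1}=4\epsilon$, Lemma 2(b) gives $\|p-x\|\le5\rho$. The estimate of $p$ has error at most $\rho/200$, so there is no reset in step 1, and $\|y-p\|\le\rho/200$.

Let $w$ minimize $f+\frac\epsilon2\|\cdot-p\|$ over $X$. By the triangle inequality, $w\in Z(\epsilon/2)$. Put $b=\|w-p\|$.

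*The direction is correlated with $w-p$.* Suppose $b>0$, and let $e=(w-p)/b$. Lemma 2(a) and the definition of $w$ give
$$\frac\epsilon\rho\langle x-p,\,w-p\rangle\le f(w)-f(p)\le-\frac\epsilon2\,b.$$
Thus $\langle p-x,e\rangle\ge\rho/2$, and so
$$\langle v,e\rangle\ge\frac{1/2-1/200}{5+1/200}\ge\frac1{11}. \tag{8}$$

*The line search keeps $w$ within reach.* We claim that, throughout step 2,
$$\|w-y\|\le r+\rho. \tag{9}$$
This holds initially, when $r=R$. Suppose that a test at level $\ell$ halves the radius $r$. Let $q^*=P_{\epsilon_\ell/r}(y+rv)$ and $\xi=(y-q^*)/r$. Since the call is accurate and the test passed, $\|\xi\|\le1/50$. Consequently
$$a:=\|q^*-p\|\le r/50+\rho/200.$$

If $b>a$, the definition of $w$ gives $f(w)\le f(q^*)+\frac\epsilon2(a-b)\le f(q^*)$. By Lemma 2(a), $\epsilon_\ell(v+\xi)$ is a subgradient at $q^*$. Combining these facts with (8),
$$0\ \ge\ \langle v+\xi,\,w-q^*\rangle\ \ge\ \Big(\frac1{11}-\frac1{50}\Big)b-\frac{51}{50}\,a.$$
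Hence $b\le15a$, and this also holds trivially when $b\le a$. It follows that
$$\|w-y\|\le15a+\rho/200\le r/2+\rho,$$
which is (9) for the halved radius.

*The step reaches an $\epsilon$-flat point.* Let $p'=P_{\epsilon/h}(y)$. By (9) and Lemma 2(b),
$$\frac\epsilon h\|y-p'\|\le\frac\epsilon2+\frac\epsilon h(r+\rho)=\epsilon.$$
So $p'\in Z(\epsilon)$ and $\|y-p'\|\le h$. There is no reset in step 3, and $\|x_j-p'\|\le\theta_jh=\rho_j$. $\square$

Next we show that the radius does shrink far enough. Fix any $\alpha>0$, which the algorithm does not know, and define
$$\Omega_\alpha=\sup_{t\ge1}t^{-\alpha}\omega_f(t\gamma),\qquad A=4^\alpha,\qquad \Delta=2\cdot96000^\alpha\,\Omega_\alpha.$$
Lemma 1 gives $\delta(2\epsilon_\ell)\le\omega_f(4\epsilon_\ell)\le A^\ell\Delta/2$. Since $Z(\epsilon_{J+1})=X$ and the minimizer is unique, we also have $R\le2\delta(2\epsilon_{J+1})$. Thus
$$\delta(2\epsilon_\ell)\le A^\ell\Delta\quad\text{for all }\ell\ge1,\qquad R\le A^{J+1}\Delta. \tag{10}$$

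**Lemma 5.** *In any round $j$, let $m=\max\{j,\Lambda+1\}$. The line search ends with $r\le200\|y-x^*\|+C_\alpha A^m\Delta$.*

*Proof.* Let $D=\|y-x^*\|$. Consider an accurate test at level $\ell$ with $r\ge200(D+A^\ell\Delta)$, and let $q^*=P_{\epsilon_\ell/r}(y+rv)$. Lemma 2(b), applied to $Z(0)=\{x^*\}$, gives $\|y+rv-q^*\|\le r+D\le2r$. Hence $q^*\in Z(2\epsilon_\ell)$, and by (10),
$$\|q-y\|\le r/200+A^\ell\Delta+D\le r/100.$$
The test therefore halves $r$.

Let $r_\ell$ be the radius after the tests at level $\ell$, with $r_{J+1}=R$. All tests at levels $m\le\ell\le J$ are accurate, so for these levels
$$r_\ell\le\max\big\{2^{-\ell}r_{\ell+1},\ 200(D+A^\ell\Delta)\big\}.$$
Unrolling this recursion and using (10) gives
$$r_m\le200D+200A^m\Delta\prod_{i\ge1}\max\{1,A2^{-i}\}.$$
The product depends only on $\alpha$, and later tests can only decrease $r$. $\square$

We now combine the two lemmas. Let $U_j=\|x_j-x^*\|+\rho_j$. The reset in step 1 ensures that $\|y-x^*\|\le6U_{j+1}$ in every round. Lemma 5 then gives
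$$h\le CU_{j+1}+C_\alpha A^{\max\{j,\Lambda+1\}}\Delta. \tag{11}$$

For rounds $j>\Lambda$, Lemma 4 gives $U_j\le\delta(\epsilon_j)+2\theta_jh$. By (10) and (11),
$$\frac{U_j}{A^j}\le CA\,2^{-j}\,\frac{U_{j+1}}{A^{j+1}}+C_\alpha\Delta.$$
We have $U_{J+1}\le2A^{J+1}\Delta$, and the series $\sum_{i\ge0}(CA)^i2^{-i(i+1)/2}$ converges. Unrolling therefore gives $U_j\le C_\alpha A^j\Delta$ for all $j>\Lambda$.

In rounds $j\le\Lambda$ the estimates may be wrong, but the resets limit how far the iterate can move. By (11),
$$U_j\le6U_{j+1}+3h\le CU_{j+1}+C_\alpha A^{\Lambda+1}\Delta.$$
There are only $\Lambda$ such rounds. After enlarging $C_\alpha$, we obtain $U_j\le C_\alpha^{\,j+\Lambda}\Delta$ for all $1\le j\le J+1$. In particular,
$$\|x_1-x^*\|\le C_\alpha^{\Lambda+1}\Delta,\qquad \bar r\le\sum_j2^{-j^2}(U_j+U_1)\le C_\alpha^{\Lambda+1}\Delta. \tag{12}$$

It remains to analyze the final call. By Lemma 4, some $z\in Z(\epsilon_{\Lambda+1})$ lies within $\rho_{\Lambda+1}$ of $x_{\Lambda+1}$. The definitions of $\bar r$ and of flatness give
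$$\|z-x_1\|\le2^{(\Lambda+1)^2}\bar r,\qquad f(z)-f^*\le\epsilon_{\Lambda+1}\,\delta(\epsilon_{\Lambda+1})\le C_\alpha^{\Lambda+1}\gamma\Delta.$$
Condition on all the rounds, and apply (4) with $\lambda=\gamma/\bar r$ and $n=\lfloor T/2\rfloor\ge T/3$. Using (12),
$$\mathbb E\big[\|\hat x-x^*\|\ \big|\ \text{rounds}\big]\le\|x_1-x^*\|+4\bar r\le C_\alpha^{\Lambda+1}\Delta,$$
$$\mathbb E\big[f(\hat x)-f^*\ \big|\ \text{rounds}\big]\le f(z)-f^*+\big(4^{(\Lambda+1)^2}+6\big)\gamma\bar r\le4^{(\Lambda+1)^2}C_\alpha^{\Lambda+1}\gamma\Delta.$$
By (7), the expectation of $4^{(\Lambda+1)^2}C_\alpha^{\Lambda+1}$ is bounded by a constant depending only on $\alpha$. We have proved our main result.

**Theorem 3.** *Let $f$ be convex with a unique minimizer $x^*$, and let the oracle satisfy (1). Algorithm 2 makes at most $T$ queries. Simultaneously for all $\alpha>0$, it achieves*
$$\mathbb E\|\hat x-x^*\|\le C_\alpha\,\Omega_\alpha,\qquad \mathbb Ef(\hat x)-f^*\le C_\alpha\frac G{\sqrt T}\,\Omega_\alpha,$$
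*where $\Omega_\alpha=\sup_{t\ge1}t^{-\alpha}\,\omega_f(tG/\sqrt T)$ and $C_\alpha$ depends only on $\alpha$.*

### 4.3 Local and Global Minimax Rates

**Corollary 1.** *Suppose also that (2) holds and that $\omega_f(\epsilon_0)>0$. If $\sqrt T\ge GR/(\epsilon_0\,\omega_f(\epsilon_0))$, then*
$$\mathbb E\|\hat x-x^*\|\le C_\alpha\,\omega_f(G/\sqrt T).$$
*For the Gaussian oracle, this is at most $C_\alpha(d+L^2/\sigma^2)^{\alpha/2}\,\omega_f(\sigma/\sqrt T)$.*

*Proof.* The condition on $T$ says that $R\gamma/\epsilon_0\le\omega_f(\epsilon_0)$, which implies $\gamma\le\epsilon_0$. We apply Theorem 3 with exponent $\alpha+1$. For $t\le\epsilon_0/\gamma$, (2) gives $t^{-\alpha-1}\omega_f(t\gamma)\le\omega_f(\gamma)$. For larger $t$,
$$t^{-\alpha-1}\omega_f(t\gamma)\le R(\gamma/\epsilon_0)^{\alpha+1}\le(\gamma/\epsilon_0)^\alpha\omega_f(\epsilon_0)\le\omega_f(\gamma).$$
The last statement follows from (2) with $t=G/\sigma$. $\square$

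**Corollary 2.** *Suppose that $f(x)-f^*\ge\mu\|x-x^*\|^k$ on $X$, for unknown $\mu>0$ and $k>1$. For all $T\ge2$, Algorithm 2 achieves*
$$\mathbb E\|\hat x-x^*\|\le c_k\Big(\frac G{\mu\sqrt T}\Big)^{\frac1{k-1}},\qquad \mathbb Ef(\hat x)-f^*\le c_k\,\mu^{-\frac1{k-1}}\Big(\frac{G^2}T\Big)^{\frac k{2k-2}}.$$
*The constant $c_k$ depends only on $k$, and it is absolute for $k\ge2$.*

*Proof.* Every $z\in Z(\epsilon)$ satisfies $\mu\|z-x^*\|^k\le f(z)-f^*\le\epsilon\|z-x^*\|$. Hence $\omega_f(\epsilon)\le(\epsilon/\mu)^{1/(k-1)}$. Apply Theorem 3 with $\alpha=\max\{1,1/(k-1)\}$. $\square$

These rates in $T$ are minimax optimal even when $\mu$ and $k$ are known [RS13a].

For the Gaussian oracle, some dependence on $d$ in Corollary 1 is necessary. Minimizing $\frac12\|x-z\|^2$ with unknown $z$ is the Gaussian location problem, whose risk has order $\sigma\sqrt{d/T}$ for large $T$, although $\omega_f(\epsilon)\le\epsilon$.

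When only the total variance of the noise is constrained, Corollary 1 is tight for each function, uniformly in the dimension. This follows from the two-point argument of [ZCDL16], with the noise aligned to the perturbation.

**Proposition 1.** *Let $f$ have subgradients of norm at most $\sigma$, and let $\epsilon=\sigma/(4\sqrt T)$. There are a $2\epsilon$-perturbation $g$ and oracles for $f$ and $g$, both satisfying (1) with $G=2\sigma$, such that every $T$-query algorithm has expected point error at least $\omega_f(\epsilon)/4$ on $f$ or on $g$.*

*Proof.* Take $z\in Z(\epsilon)$ at distance $\delta(\epsilon)$ from $X_f^*$. We may assume that this distance is positive. Since $z$ minimizes $f+\epsilon\|\cdot-z\|$ over $X$, the subdifferential sum rule gives a subgradient $s$ at $z$ with $0<\|s\|\le\epsilon$. The function
$$g=f-\langle s,\cdot\rangle+\frac\epsilon{\sqrt d}\|\cdot-z\|$$
has the unique minimizer $z$. Form its subgradients term by term from those of $f$. Let both oracles add Gaussian noise with covariance $\frac{\sigma^2}2\big(ss^\top/\|s\|^2+I/d\big)$. This matrix has trace $\sigma^2$, so (1) holds with $G=2\sigma$.

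Each query contributes at most $4\epsilon^2/\sigma^2$ to the divergence between the two transcripts, for a total of at most $1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two point errors of any output sum to at least $\delta(\epsilon)$. Hence the two expected errors sum to at least $\delta(\epsilon)/2\ge\omega_f(\epsilon)/2$. $\square$

## 5 Discussion

The local modulus can be attained adaptively in every dimension. For arbitrary convex functions, with a polynomially small additive error, the price of adaptation is of order $\sqrt{\log T}$ in its argument. For a unique minimizer and a nonzero modulus of polynomial growth, the price does not grow with $T$. Both algorithms use one projection per query. We have not tried to optimize their constants, which are large.

Three refinements remain open. First, our bounds involve $G$, which includes the Lipschitz constant as well as the noise. This does not affect the rate in $T$, but it is wasteful when the noise is small, and the one-dimensional sign test of [ZCDL16] avoids it.

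Second, Lemma 5 uses uniqueness of the minimizer, and the function error in Theorem 3 is expressed through the point modulus. For sets of minimizers, and for $\omega_f^{\rm val}$ itself, we have proved only Theorem 1. We do not know whether polynomial growth removes the logarithm in those cases.

Third, for a fixed noise covariance, a single alternative cannot capture how errors add up across directions, as [JP26] also point out. A theory for nonsmooth functions that is sharp in the covariance would need a richer benchmark.
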